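# Decay rate of the optimal cost for bath control of the cardiac tridomain model on a rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control problem of Ainseba, Bendahmane and Ruiz-Baier, in which a current injected into an external bath is used to damp the transmembrane potential. The tissue is a rectangle with constant diagonal conductivities and FitzHugh–Nagumo kinetics, and the amplitude of the current is unconstrained. For every open electrode and all square integrable data, we show that the optimal cost is at most $\exp(-c\sqrt{\log(1/\alpha)})$ when the regularization parameter $\alpha$ is small. If part of the observed region lies away from the electrode, we prove a worst-case lower bound of the same form, with a different constant, on every Sobolev ball of data. In particular, no power of $\alpha$ bounds the cost in general.

*Keywords:* Optimal control; Lower bounds; Cost of controllability; Cardiac electrophysiology; Tridomain model

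## 1. Introduction

### 1.1. Scope

The tridomain model describes a thin sheet of cardiac tissue in contact with a conducting bath. Ainseba, Bendahmane and Ruiz-Baier [3] proposed to damp its transmembrane potential by minimizing the squared $L^2$ norm of that potential in an observation region, plus $\alpha$ times the energy of a bath current. They proved that minimizers exist and computed approximations. They also compared the cost for three values of $\alpha$ to judge what is gained by decreasing it.

This paper determines how large that gain can be as $\alpha\to0$. We work on a rectangle with constant diagonal conductivities, without constraints on the amplitude of the current. When part of the observed region lies away from the electrode, the optimal cost $V(\alpha)$ satisfies
$$
\exp\Big(-C\sqrt{\log(1/\alpha)}\Big)\le V(\alpha)\le \exp\Big(-c\sqrt{\log(1/\alpha)}\Big)
$$
in the worst case over any Sobolev ball of data. The same bounds hold for a sharp planar front crossing that part of the region. Damping such a front to level $\varepsilon$ therefore takes a current of norm $\exp(\Theta(\log^2(1/\varepsilon)))$. The lower bound concerns the continuous problem, so it does not depend on the choice of discretization or minimization method.

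The rate comes from the way the bath acts. Its current is felt at once throughout the tissue, but away from the electrode the resulting forcing is analytic. Fine spatial scales there have to be generated by the cubic ionic current. Each use of the cubic term multiplies the frequency by a bounded factor and, since the potential must stay small in mean square, loses a power of $\varepsilon$ in amplitude. Reaching frequencies of order a power of $1/\varepsilon$ takes about $\log(1/\varepsilon)$ such steps.

Let us place these results among earlier ones. Optimal control of the monodomain and bidomain equations is treated in [18,17], and controllability of monodomain-type models in [4,16]. The limit $\alpha\to0$ is known as cheap control; see [20] for finite-dimensional nonlinear systems. For the linear heat equation, Fernández-Cara and Zuazua [11] showed that approximate controllability has a cost exponential in a negative power of the tolerance. Cubic terms were used to recover controllability of parabolic systems by Coron, Guerrero and Rosier [8].

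Our construction is closest to the saturation method of Jurdjevic and Kupka [14] and Agrachev and Sarychev [2], developed for parabolic equations in [12] and by Nersesyan [19]. From it we take the device of holding a large state for a short time to produce its cube. Buffe, Duca and Parada [7] obtain saturation from functions that embed the domain, and we use an embedding in the same way. Our auxiliary problem is one of ensemble control in the sense of [15,1]. The saturation theorems in [2,7,12,19] are qualitative, and we know of no earlier two-sided bound of the above type for that method. The new ingredients here are a frequency iteration valid for controls of any size, and an error correction that keeps the loss in amplitude polynomial at every level of saturation. The latter is in the spirit of the Solovay–Kitaev recursion [9] and of the shrinking analyticity strips of KAM theory.

The rest of this section introduces the model. Section 2 reduces it to a nonlocal equation and studies the forcing produced by the bath. The results are stated in Section 3, and the lower bound is proved in Section 4. Section 5 develops the correction procedure, which Section 6 turns into a bath current. Section 7 lists what remains open.

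### 1.2. The tridomain model on a rectangle

Let $\Omega=(0,\pi)^2$, and let $\mathbf M_i,\mathbf M_e,\mathbf M_s$ be constant, diagonal, positive definite matrices. No relation between their anisotropy ratios is assumed. The unknowns are the intracellular, extracellular and bath potentials $u_i,u_e,u_s$, the transmembrane potential $v=u_i-u_e$, and the recovery variable $w$. On $\Omega\times(0,T)$ they satisfy (see [3,10])
$$
\begin{aligned}
&\partial_t v-\nabla\cdot(\mathbf M_i\nabla u_i)+f_0(v)+w=0,\\
&\partial_t v+\nabla\cdot(\mathbf M_e\nabla u_e)+f_0(v)+w=\kappa(u_e-u_s),\\
&-\nabla\cdot(\mathbf M_s\nabla u_s)=I+\kappa(u_e-u_s),\\
&\partial_t w=av-bw,
\end{aligned}\tag{1.1}
$$
with zero flux boundary conditions, $\int_\Omega u_e=0$, and $(v,w)(0)=(v_0,w_0)$. Here $I$ is the bath current and
$$
f_0(v)=v^3-(1+\theta)v^2+\theta v,\qquad 0<\theta<1,\qquad a,b,\kappa>0 .
$$
On any rectangle, with such conductivities and no tissue stimuli, system (1.1) of [3] takes this form after rescaling. (Its parameter $\lambda$ is taken negative, as in [3].) The rescaling changes the cost and $\alpha$ only by constant factors.

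## 2. Preliminaries and reduction of the state equations

We extend states and currents evenly in each variable to $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T^2)$, $H^s$ for $H^s(\mathbb T^2)$, and $\hat u(n)$ for Fourier coefficients. Put $Q_j(n)=n\cdot\mathbf M_jn$ and
$$
D=(Q_i+Q_e)Q_s+\kappa(Q_i+Q_e+Q_s),\qquad S=Q_e+\frac{\kappa Q_s}{Q_s+\kappa}.
$$
The elliptic part of (1.1) reads
$$
(Q_i+Q_e+\kappa)\hat u_e-\kappa\hat u_s=-Q_i\hat v,\qquad (Q_s+\kappa)\hat u_s-\kappa\hat u_e=\hat I .
$$
For $I$ of zero mean, eliminating $u_e$ and $u_s$ gives
$$
\partial_tv+\mathcal Av+f_0(v)+w=\mathcal BI,\qquad w(t)=e^{-bt}w_0+a\int_0^te^{-b(t-s)}v(s)\,ds. \tag{2.1}
$$
The Fourier multipliers $\mathcal A,\mathcal B$ annihilate constants, and for $n\ne0$ their symbols are
$$
A=\frac{Q_iS}{Q_i+S},\qquad B=-\frac{\kappa Q_i}{D}.
$$
Note that $D$ is an elliptic polynomial of degree four, and that $DA$ and $DB$ are polynomials.

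We have $c|n|^2\le A(n)\le C|n|^2$ and $|\nabla A(n)|\le C|n|$ for real $n\neq0$. Hence $|A(n)-A(l)|\le C(1+|n|)(1+|n-l|)^2$, and Young's convolution inequality gives, for smooth $\chi$,
$$
\|[\mathcal A,\chi]u\|_{H^{-1}}\le C\|u\|\sum_l(1+|l|)^2|\hat\chi(l)|. \tag{2.2}
$$

For square integrable data and current, there is a unique weak solution with $v\in C([0,T];L^2)\cap L^2(0,T;H^1)\cap L^4(\mathbb T^2\times(0,T))$; see [3, Theorem 2.1] and the methods of [5,6]. Testing with $v$ and $w$ gives
$$
\sup_t\big(\|v\|^2+\|w\|^2\big)+\int_0^T\big(\|v\|_{H^1}^2+\|v\|_{L^4}^4\big)dt\le C\Big(\|v_0\|^2+\|w_0\|^2+\int_0^T\|I\|^2dt\Big). \tag{2.3}
$$

A *Gevrey cutoff* is a function $0\le\chi\le1$ with $\|\partial^\gamma\chi\|_\infty\le C^{1+|\gamma|}(|\gamma|!)^2$ for all $\gamma$. These bounds imply $|\hat\chi(n)|\le Ce^{-c|n|^{1/2}}$. Such cutoffs can be supported in any given disc and equal to $1$ on a smaller one.

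**Lemma 2.1.** *Let $\chi$ be a Gevrey cutoff supported in an open disc. If $u\in L^2$ vanishes on that disc, then*
$$
|\widehat{\chi\mathcal Au}(n)|+|\widehat{\chi\mathcal Bu}(n)|\le C\|u\|e^{-c|n|^{1/2}} .
$$

**Proof.** Both $p=\mathcal Au$ and $p=\mathcal Bu$ solve $D(-i\partial)p=0$ in the disc, and $\|p\|_{H^{-2}}\le C\|u\|$. Interior analytic regularity for elliptic equations with constant coefficients [13] gives $|\partial^\gamma p|\le C^{1+|\gamma|}|\gamma|!\,\|u\|$ on $\operatorname{supp}\chi$. The claim follows from the Leibniz rule and integration by parts. □

Fix a nonempty open electrode $\Omega_c\subset\Omega$. Put $X(x)=(\cos x_1,\cos x_2)$, and let $e_k(z)=\cos(k\arccos z)$ be the Chebyshev polynomials. Recall that $|e_k'|\le k^2$ on $[-1,1]$. A smooth even function on $\mathbb T^2$ is a smooth function of $X\in[-1,1]^2$, because its Chebyshev coefficients decay rapidly.

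**Lemma 2.2.** *There are $I_1,\dots,I_m\in C_c^\infty(\Omega_c)$ of zero mean such that $\xi=(\mathcal BI_1,\dots,\mathcal BI_m)$ satisfies, for all $x,x'\in\overline\Omega$,*
$$
|\xi(x)|\le1,\qquad|\xi(x)+\xi(x')|\ge c,\qquad|\xi(x)-\xi(x')|\ge c|X(x)-X(x')| .
$$

**Proof.** Let $\mathcal H$ be the space of all $\mathcal BI$ with $I\in C_c^\infty(\Omega_c)$ of zero mean. We claim that none of the functionals
$$
g(X)+g(X'),\qquad g(X)-g(X')\quad(X\ne X'),\qquad \nu\cdot\nabla_Xg(X)\quad(|\nu|=1)
$$
vanishes on all $g\in\mathcal H$.

At a given point, $\partial/\partial X_l$ equals $-(\sin x_l)^{-1}\partial_l$ if $\sin x_l\ne0$, and $-\cos x_l\,\partial_l^2$ otherwise. Each functional is therefore represented by a nonzero even distribution $\varphi=\sum_{x\in\Sigma}\varphi_x(-i\partial)\delta_x$ with $\Sigma$ finite. Each polynomial $\varphi_x$ either is constant, or has degree at most two and no constant term.

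Suppose that $\varphi$ annihilates $\mathcal H$. Then $\mathcal B\varphi$ is constant on $\Omega_c$. It also solves $D(-i\partial)\mathcal B\varphi=0$ on the connected set $\mathbb T^2\setminus\Sigma$, so it is analytic there, and hence constant there. Thus $\mathcal B\varphi$ is a constant plus $\sum_{x\in\Sigma} p_x(-i\partial)\delta_x$, with polynomials $p_x$ satisfying
$$
Dp_x=-\kappa Q_i\varphi_x .
$$
Comparing degrees shows that $p_x$ is constant. If $\varphi_x$ is constant, the right side has no quartic part. Otherwise it has no quadratic part. Since $D$ has both, $p_x=0$. Hence $\varphi=0$, a contradiction.

By compactness, finitely many elements of $\mathcal H$ define an immersion of $[-1,1]^2$. This gives the last inequality when $|X-X'|$ is small. By compactness again, finitely many more elements handle the remaining pairs and the second inequality. Finally we rescale to get $|\xi|\le1$. □

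**Lemma 2.3.** *Let $0<\varepsilon\le1/2$, and let $\phi$ be a cosine polynomial with frequencies $|n|\le1/\varepsilon$ and $\|\phi\|\le R$. Then $\phi$ is uniformly within $\varepsilon$ of a sum*
$$
\sum_{\eta\in\mathbb Z^m,\ 0<|\eta|\le\varepsilon^{-C}}c_\eta\sin(\eta\cdot\xi),\qquad|c_\eta|\le\varepsilon^{-C},
$$
*where $C$ is independent of $\varepsilon$ and $\phi$.*

**Proof.** As a function of $X$, $\phi$ has supremum and Lipschitz constant at most $\varepsilon^{-C}$. By Lemma 2.2, the formula $G(\pm\xi(x))=\pm\phi(x)$ defines a function with bounds of the same form on a symmetric subset of the unit ball of $\mathbb R^m$. Take a Lipschitz extension, cut it off outside the ball of radius $2$, pass to its odd part, and extend it $2\pi$-periodically. The Fejér mean of order $K$ is a sine polynomial, with uniform error at most $\varepsilon^{-C}K^{-1}\log K$. Take $K$ to be a large power of $1/\varepsilon$. □

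## 3. The optimal control problem

A current $I\in L^2(\Omega\times(0,T))$ is *admissible* if it vanishes outside $\Omega_c$ and has zero spatial mean at almost every time. The last requirement is the compatibility condition (1.5) of [3]. For an open observation region $\Omega_o\subset\Omega$, set
$$
J_\alpha(I)=\frac12\int_0^T\Big(\int_{\Omega_o}v^2\,dx+\alpha\int_{\Omega_c}I^2\,dx\Big)dt,\qquad V(\alpha)=\inf_{I\text{ admissible}}J_\alpha(I).
$$
Let $U=\Omega_o\setminus\overline{\Omega_c}$ be the observed region away from the electrode. Below we assume $\|v_0\|+\|w_0\|\le R$. Constants may depend on $R$, $T$, the geometry, the model parameters and the chosen cutoff, but not otherwise on the data.

**Theorem 3.1** (Lower bound). *Let $U$ contain the closed disc of center $x_0$ and radius $4\rho$. Let $\chi$ be a Gevrey cutoff supported in the concentric disc of radius $\rho$. Then, for $0<\alpha\le1/2$ and all $n\in\mathbb Z^2$ with $|n|\ge\exp\sqrt{2\log(1/\alpha)}$,*
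$$
|\widehat{\chi v_0}(n)|^2+|\widehat{\chi w_0}(n)|^2\le C\Big(|n|^6V(\alpha)+e^{-|n|^{1/6}}\Big). \tag{3.1}
$$

**Theorem 3.2** (Upper bound). *Let $\Omega_c$ be any nonempty open subset of $\Omega$. For all sufficiently small $\varepsilon$ there is an admissible current such that*
$$
\int_0^T\|v\|^2dt\le C\varepsilon,\qquad\int_0^T\|I\|^2dt\le\exp\big(C\log^2(1/\varepsilon)\big). \tag{3.2}
$$
*Consequently $V(\alpha)\le\exp(-c\sqrt{\log(1/\alpha)})$ for all sufficiently small $\alpha$, even when $\Omega_o=\Omega$.*

**Corollary 3.3.** *Assume $U\ne\emptyset$.*

(i) *For every $s\ge0$ there are $c,C>0$ such that, for all sufficiently small $\alpha$,*
$$
e^{-C\sqrt{\log(1/\alpha)}}\le\sup_{\|v_0\|_{H^s}+\|w_0\|_{H^s}\le R}V(\alpha)\le e^{-c\sqrt{\log(1/\alpha)}} .
$$

(ii) *Bounds of the same form hold for $V(\alpha)$ itself if $v_0=\mathbb 1_{\{x_1<\ell\}}$, the line $x_1=\ell$ meets $U$, and $w_0\in L^2$.*

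(iii) *If $V(\alpha)=O(e^{-K\sqrt{\log(1/\alpha)}})$ for every $K$, then $v_0,w_0\in C^\infty(U)$. This applies in particular if $V(\alpha)=O(\alpha^\gamma)$ for some $\gamma>0$.*

(iv) *There are $C^\infty$ data for which $V(\alpha)/\alpha^\gamma\to\infty$ for every $\gamma>0$.*

**Proof.** The upper bounds are Theorem 3.2. Choose $\chi=1$ near $x_0$, and let $N=\lceil\exp\sqrt{2\log(1/\alpha)}\rceil$.

For (i), take $v_0=cN^{-s}\cos Nx_1$ and $w_0=0$. Then $|\widehat{\chi v_0}(N,0)|\ge c'N^{-s}$ for large $N$, and (3.1) gives $V(\alpha)\ge c''N^{-2s-6}$.

For (ii), put $x_0$ on the line. Integration by parts gives $|\widehat{\chi v_0}(N,0)|\ge c/N$ for large $N$, so $V(\alpha)\ge c'N^{-8}$.

For (iii), use (3.1) with $\alpha=\exp(-\frac12\log^2|n|)$. The Fourier coefficients of $\chi v_0$ and $\chi w_0$ then decay faster than any power, and $x_0\in U$ is arbitrary.

For (iv), take $w_0=0$ and $v_0=\sum_{j\ge1}2^{-j^{3/2}}\cos(2^jx_1)$. Then
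$$
\widehat{\chi v_0}(2^j,0)=\tfrac12\,2^{-j^{3/2}}\hat\chi(0)+O(e^{-c2^{j/2}}).
$$
The least $j$ with $2^j\ge N$ gives $V(\alpha)\ge\exp(-C\log^{3/4}(1/\alpha))$. □

**Remark 3.1.** For the data in (ii) and small $\varepsilon$, the least energy $M=\iint I^2$ needed to achieve $\int_0^T\!\int_{\Omega_o}v^2\le\varepsilon$ satisfies $\log M\asymp\log^2(1/\varepsilon)$. The upper bound is (3.2). For the lower bound, a current of energy $M$ achieving this level gives $V(\varepsilon/(1+M))\le\varepsilon$, and we apply (ii).

## 4. The lower bound

The energy estimate allows $\|v(t)\|$ to be as large as $\alpha^{-1/2}$. The main step is to show that, if the cost is small, the high-frequency part of $v$ near $x_0$ nevertheless stays bounded.

**Proof of Theorem 3.1.** Put $N=|n|$, so that $1/\alpha\le\exp(\frac12\log^2N)$. We prove (3.1) with $V(\alpha)$ replaced by $J_\alpha(I)$, for any admissible $I$. Since the left side is bounded, we may assume that $N$ is large and $J_\alpha(I)\le N^{-6}$. The right side of (2.3) is then at most $C/\alpha$.

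We call a term *negligible* if the time integral of its modulus is at most $CN^C\alpha^{-C}e^{-N^{1/5}}$. This bound is $O(e^{-N^{1/6}})$.

*The local equation.* Write $B_r$ for the disc of center $x_0$ and radius $r$. Take $\zeta\in C_c^\infty(B_{4\rho})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{3\rho}$. Set
$$
y=\zeta v,\qquad\mu=\int_0^T\|y\|^2dt\le2J_\alpha(I)\le2N^{-6}.
$$
Let $f(y)=y^3-(1+\theta)y^2+(1+\theta)^2y$. Then $f'(y)\ge2y^2$, and for real $g,r$ we have
$$
(f(g+r)-f(g))\,r\ge\tfrac16r^4,\qquad|f(g+r)-f(g)|\le C\big(|r|^3+(1+g^2)|r|\big). \tag{4.1}
$$
Take a Gevrey cutoff $\chi_*$ supported in $B_{3\rho}$ and equal to $1$ on $B_{2\rho}$. On $B_{2\rho}$, equation (2.1) becomes
$$
\partial_ty+\mathcal Ay+f(y)=G+H, \tag{4.2}
$$
where
$$
G=\chi_*\big(\mathcal BI-\mathcal A((1-\zeta)v)\big),\qquad
H=(1+\theta+\theta^2)y-e^{-bt}w_0-a\int_0^te^{-b(t-s)}y\,ds .
$$
Here $\int_0^T\|H\|^2dt\le C$, and Lemma 2.1 gives
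$$
|\hat G(t,l)|\le C(\|I(t)\|+\|v(t)\|)\,e^{-c|l|^{1/2}}. \tag{4.3}
$$

*Frequency decomposition.* Let $N_j=4^jN^{1/2}$, and let $k$ be the largest integer with $N_k\le N$. For large $N$ we have $\frac14\log N+1\le k\le\log N$.

Choose cutoffs $0\le\chi_j\le1$, $0\le j\le k$, supported in $B_{2\rho}$, equal to $1$ on $B_\rho$, and such that $\chi_j=1$ on $\operatorname{supp}\chi_{j+1}$. We obtain them by convolving indicators of discs with a fixed Gevrey bump rescaled to width $c\rho/k$. Then $|\hat\chi_j(l)|\le Ce^{-c(|l|/k)^{1/2}}$, so
$$
\sum_l(1+|l|)^2|\hat\chi_j(l)|\le Ck^4,\qquad\sum_{|l|\ge N^{1/2}}|\hat\chi_j(l)|\le Ce^{-N^{1/5}}. \tag{4.4}
$$
Let $P_j$ be the orthogonal projection onto frequencies $|l|\le N_j$, and put
$$
g_j=P_j(\chi_jy),\qquad r_j=(1-P_j)(\chi_jy),\qquad E_j=\sup_t\|r_j\|^2 .
$$
On $\operatorname{supp}\chi_{j+1}$ we have $y=g_j+r_j$. Moreover,
$$
\|r_j\|\le\|y\|,\qquad\|P_ju\|_\infty\le\sum_{|l|\le N_j}|\hat u(l)|\le CN\|u\|,\qquad E_0\le C/\alpha. \tag{4.5}
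$$

*The iteration.* We claim that, for $0\le j<k$ and with $C$ independent of $j$ and $N$,
$$
E_{j+1}+\int_0^T\!\!\int\chi_{j+1}^2r_j^4\,dx\,dt\le C+N^{-2}E_j . \tag{4.6}
$$
Abbreviate $\psi=\chi_{j+1}$ and $P=P_{j+1}$. Multiply (4.2) by $\psi$ and test with $r_{j+1}$. Since $r_{j+1}$ has zero mean, $\langle\mathcal Ar_{j+1},r_{j+1}\rangle\ge c\|r_{j+1}\|_{H^1}^2$. Using this term to absorb $H$ and the commutator (2.2), we get
$$
\frac12\frac d{dt}\|r_{j+1}\|^2+\int\psi\,(f(y)-f(g_j))\,r_{j+1}\le C\|H\|^2+Ck^8\|y\|^2+\int\psi\,(G-f(g_j))\,r_{j+1}. \tag{4.7}
$$
The frequencies of $f(g_j)$ are at most $3N_j$, while those of $r_{j+1}$ exceed $4N_j$. By (4.3) and (4.4), the last integral is negligible.

In the integral on the left, substitute
$$
r_{j+1}=\psi r_j-P(\psi r_j)+(1-P)(\psi g_j).
$$
By (4.1), the first term contributes at least $\frac16\int\psi^2r_j^4$. The third has supremum norm at most $CNe^{-N^{1/5}}\|y\|$, so its contribution is negligible by (2.3). By (4.1) and (4.5), the contribution of the second is at most, in modulus,
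$$
\begin{aligned}
&CN\|r_j\|\Big(\|\psi r_j^2\|\,\|r_j\|+(1+N^2\|y\|^2)\|r_j\|\Big)\\
&\qquad\le\frac1{12}\int\psi^2r_j^4+CN^3\|y\|^2\big(1+\|r_j\|^2\big).
\end{aligned}
$$
Integrating (4.7) in time therefore bounds the left side of (4.6) by $C+CN^3\mu(1+E_j)$. Since $\mu\le2N^{-6}$, the claim follows.

Iterating (4.6) gives $E_{k-1}\le C+CN^{-2(k-1)}/\alpha\le C$, because $N^{-2(k-1)}\le\exp(-\frac12\log^2N)\le\alpha$. Put $g=g_{k-1}$ and $r=r_{k-1}$. One more use of (4.6) gives $\int_0^T\!\int_{B_\rho}r^4\le C$. Hence, by (4.1), (4.5) and the Cauchy–Schwarz inequality,
$$
\int_0^T\!\!\int_{B_\rho}|f(y)-f(g)|\le C(\mu^{1/2}+N^2\mu)\le C\mu^{1/2}. \tag{4.8}
$$

*Evolution of one Fourier coefficient.* Multiply (4.2) by $\chi$ and take the $n$-th Fourier coefficient. The terms containing $G$ and $f(g)$ are negligible, the latter because $f(g)$ has frequencies at most $3N/4$. Also $|\widehat{\chi\mathcal Ay}(n)|\le CN^2\|y\|$. With $\beta(t)=\int_0^te^{-bs}ds$, estimate (4.8) gives, uniformly in $t$,
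$$
\widehat{\chi y}(t,n)=\widehat{\chi v_0}(n)-\beta(t)\,\widehat{\chi w_0}(n)+O\big(N^2\mu^{1/2}+e^{-N^{1/6}}\big).
$$
The left side has norm at most $C\mu^{1/2}$ in $L^2(0,T)$, and the functions $1$ and $\beta$ are linearly independent in that space. Therefore
$$
|\widehat{\chi v_0}(n)|^2+|\widehat{\chi w_0}(n)|^2\le C\big(N^4\mu+e^{-N^{1/6}}\big).
$$
Since $\mu\le2J_\alpha(I)$, this proves (3.1). □

## 5. The correction procedure

On very short time intervals, only the cubic term and the forcing matter. We therefore study
$$
\partial_ty+y^3=u(t)\,z,\qquad z\in[-1,1], \tag{5.1}
$$
where one scalar input $u$ acts for all values of the parameter $z$.

For $r\ge0$, let $\mathcal W_r$ be the space of series $y=\sum_{k\ge0}y_ke_k$ with
$$
\|y\|_r=\sum_k|y_k|e^{rk}<\infty .
$$
Since $2e_je_k=e_{j+k}+e_{|j-k|}$, this norm is submultiplicative. Thus (5.1) is an ordinary differential equation in $\mathcal W_r$, and it preserves odd functions.

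**Definition 5.1.** A *$(\delta,R)$-pulse for $g$ in $\mathcal W_r$* is a piecewise constant input $u$ on an interval $[0,\tau]$ such that the solution with $y(0)=0$ exists in $\mathcal W_r$ and satisfies
$$
\|y(\tau)-g\|_r\le\delta R,\qquad\int_0^\tau\big(R^2+\|y\|_r^2\big)dt\le\delta .
$$
We call $y$ its *trajectory* and $\|u\|_\infty$ its *amplitude*.

If $u$ is a $(\delta,1)$-pulse for $g$, then $R^3u(R^2t)$ is a $(\delta,R)$-pulse for $Rg$. We use this scaling freely. In this section, the constants in $O(\cdot)$ are independent of $r$, $\delta$ and the targets.

**Lemma 5.1.** *Let $y$ solve (5.1) on $[0,\tau]$, let $y_*\in\mathcal W_r$, and suppose that $\nu=\int_0^\tau(\|y\|_r^2+\|y_*\|_r^2)\,dt\le1/20$. Then the solution $\tilde y$ with the same input and initial value $y(0)+y_*$ exists on $[0,\tau]$, and*
$$
\sup_t\|\tilde y-y-y_*\|_r\le14\nu\|y_*\|_r,\qquad\int_0^\tau\|\tilde y\|_r^2dt\le8\nu .
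$$

**Proof.** The difference $d=\tilde y-y$ solves $d'=-d(3y^2+3yd+d^2)$. As long as $\|d\|_r\le2\|y_*\|_r$, we have $\|d'\|_r\le14\|y_*\|_r(\|y\|_r^2+\|y_*\|_r^2)$. Since $14\nu<1$, this bound on $d$ persists up to time $\tau$, and both estimates follow. □

In particular, let $\delta$ be small. A $(\delta,R)$-pulse for $g$, started from a state $y_*$ of norm $O(R)$, ends at $y_*+g+O(\delta R)$, and along it $\int\|\tilde y\|_r^2=O(\delta)$. So a bounded number of $(\delta,R)$-pulses with targets of norm $O(R)$, played in succession, form an $(O(\delta),R)$-pulse for the sum of the targets.

**Lemma 5.2** (Inserting a pause). *Suppose that the trajectory of an $(O(\delta),1)$-pulse for $p$ in $\mathcal W_r$ passes through a state $y_1$ with $\|y_1-q\|_r=O(1)$. Let $\sigma\ge0$ satisfy*
$$
\sigma(1+\|q\|_r^2)=O(\delta),\qquad\sigma\|q\|_r^3=O(1).
$$
*For small $\delta$, inserting at that moment an interval of length $\sigma$ with zero input gives an $(O(\delta),1)$-pulse for $p-\sigma q^3$.*

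**Proof.** Apply Lemma 5.1 to the zero solution, with $y_*=y_1$. It shows that $\|y-q\|_r=O(1)$ throughout the pause. The pause therefore adds $O(\delta)$ to $\int(1+\|y\|_r^2)$, and it displaces the state by
$$
-\int y^3\,dt=-\sigma q^3+O\big(\sigma(1+\|q\|_r^2)\big)=-\sigma q^3+O(\delta).
$$
This displacement has norm $O(1)$. By Lemma 5.1, the rest of the pulse preserves it up to $O(\delta)$. □

We shall use the identities
$$
e_{2l+j}=4e_l^2e_j-2e_j-e_{|2l-j|} \tag{5.2}
$$
and
$$
6\Phi^2\Psi=-(q_1^3+q_2^3+q_3^3),\qquad q_1=-\Phi-\Psi,\quad q_2=\Phi-\Psi,\quad q_3=2^{1/3}\Psi. \tag{5.3}
$$

**Lemma 5.3** (Bounded degree). *For each odd $N$ there is $C_N$ with the following property. For $r\ge0$ and $0<\delta\le1/2$, every odd polynomial $g$ of degree at most $N$ with $\|g\|_r\le1$ has a $(\delta,1)$-pulse in $\mathcal W_r$ of amplitude at most $\delta^{-C_N}$.*

**Proof.** It suffices to find $(O(\delta),1)$-pulses for small $\delta$, since we can then replace $\delta$ by a fixed power of itself. For $g=cz$, take $u=c/\delta$ on $[0,\delta]$. Then $\|y\|_r\le2$ and the final error is at most $8\delta$.

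Assume the statement for $N$, and let $g=ce_{N+2}+g'$ with $\deg g'\le N$. By (5.2), $g=p+6\sigma\Phi^2\Psi$, where
$$
p=g'-2ce_N-ce_{|N-2|},\qquad\Phi=\delta^{-1}e^{-r}e_1,\qquad\Psi=\delta^{-1}ce^{2r}e_N,\qquad\sigma=\tfrac23\delta^3 .
$$
Define $q_i$ by (5.3), and put $p_1=p$, $p_2=p_3=0$. All these polynomials have degree at most $N$, with $\|p_i\|_r\le4$ and $\|q_i\|_r\le2/\delta$.

For each $i$, play $(\delta^2,6/\delta)$-pulses for $q_i$ and then for $p_i-q_i$, with a pause of length $\sigma$ between them. By Lemmas 5.1 and 5.2, this is an $(O(\delta),1)$-pulse for $p_i-\sigma q_i^3$. Concatenating over $i=1,2,3$ gives a pulse for $g$ of amplitude at most $(6/\delta)^3\delta^{-2C_N}$. □

Each step of this induction squares the required accuracy, which is too expensive for large degrees. The next lemma avoids the squaring. It cancels the error of a first attempt with a second pulse, and pays for this with part of the analyticity width.

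Let $\mathcal P(h,\delta,\Lambda)$ denote the following statement:

*For every $r\ge0$, every odd $g$ with $\|g\|_{r+h}\le1$ has a $(\delta,1)$-pulse in $\mathcal W_r$ of amplitude at most $\Lambda$.*

The statement remains true when $h$, $\delta$ or $\Lambda$ is increased.

**Lemma 5.4** (Correction step). *There are absolute constants $C_*\ge1$ and $\delta_*>0$ such that, if $\delta\le\delta_*$ and $n:=h^{-1}\log(1/\delta)\ge30$, then*
$$
\mathcal P(9h/8,\delta,\Lambda)\quad\text{implies}\quad\mathcal P(h,\,C_*\delta,\,C_*\delta^{-3}\Lambda).
$$

**Proof.** Let $g=\sum g_ke_k$ be odd with $\|g\|_{r+h}\le1$. Put $r_1=r+9h/8$ and $r_2=r+9h/4$. Since $e^{-hn}=\delta$, the terms with $k>n$ have norm at most $\delta$ in $\mathcal W_r$, and we discard them.

*Factorization.* Choose an odd integer $l\in[5n/18,\,16n/45]$. This is possible because the interval has length $7n/90>2$. Let $\sum'$ denote summation over odd $k$ with $4n/5<k\le n$. For these $k$,
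$$
0<k-2l\le\tfrac49k,\qquad0<4l-k<\tfrac45n,\qquad\tfrac94l\le\tfrac45n. \tag{5.4}
$$
By (5.2), $g=p+6\sigma\Phi^2\Psi$ with $\sigma=\frac23\delta^{7/5}$ and
$$
\begin{gathered}
p=\sum_{k\le4n/5}g_ke_k-{\sum}'g_k\,(2e_{k-2l}+e_{4l-k}),\\
\Phi=\delta^{-1/5}e^{-rl}e_l,\qquad\Psi=\delta^{-1}e^{2rl}\,{\sum}'g_ke_{k-2l}.
\end{gathered}
$$
The polynomial $p$ has degree at most $4n/5$ and $\|p\|_{r+h}\le3$. Hence $\|p\|_{r_2}\le3e^{(5h/4)(4n/5)}=3/\delta$. From (5.4) we also obtain
$$
\begin{aligned}
\|\Phi\|_r&=\delta^{-1/5},&\|\Phi\|_{r_2}&=\delta^{-1/5}e^{9hl/4}\le\delta^{-1},\\
\|\Psi\|_r&=\delta^{-1}{\sum}'|g_k|e^{rk}\le\delta^{-1/5},\qquad&\|\Psi\|_{r_2}&\le\delta^{-1}{\sum}'|g_k|e^{(r+h)k}\le\delta^{-1}.
\end{aligned}
$$
Define $q_i$ by (5.3), and put $p_1=p$, $p_2=p_3=0$. These polynomials are odd, $g=\sum_i(p_i-\sigma q_i^3)$, and
$$
\|q_i\|_{r_2}\le2/\delta,\qquad\sigma(1+\|q_i\|_r^2)=O(\delta),\qquad\sigma\|q_i\|_r^3=O(1). \tag{5.5}
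$$

*Creation, removal and correction.* Fix $i$. The hypothesis, used with $r_1$ in place of $r$, provides $(\delta,5/\delta)$-pulses in $\mathcal W_{r_1}$ for $q_i$ and for $p_i-q_i$. Play them in succession. The state between them is within $5$ of $q_i$ in $\mathcal W_{r_1}$. By Lemma 5.1, the final state is $p_i+E$, where $E$ is odd and $\|E\|_{r_1}\le K_0$ for an absolute constant $K_0\ge1$.

Since $r_1=r+9h/8$, the hypothesis also provides a $(\delta,K_0)$-pulse for $-E$ in $\mathcal W_r$. Play it next. It starts from a state of norm at most $3+K_0$ in $\mathcal W_r$. By Lemma 5.1, the three pulses together form an $(O(\delta),1)$-pulse for $p_i$ in $\mathcal W_r$.

Now insert a pause of length $\sigma$ after the first pulse, keeping all inputs unchanged. By (5.5) and Lemma 5.2, the result is an $(O(\delta),1)$-pulse for $p_i-\sigma q_i^3$. Concatenating over $i=1,2,3$ gives an $(O(\delta),1)$-pulse for $g$. Its amplitude is $O(\delta^{-3}\Lambda)$. □

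**Proposition 5.5.** *There is an absolute constant $C$ such that $\mathcal P(\delta,\delta,\exp(C\log^2(1/\delta)))$ holds for all sufficiently small $\delta$.*

**Proof.** Let $\ell=\log(1/\delta)\ge1$ and $J=\lceil20\ell\rceil$. Let $L=C_0\ell$, where the absolute constant $C_0\ge2$ is so large that $2C_*^J\le e^{L/4}$. For $0\le j\le J$ set
$$
h_j=(8/9)^jL/40,\qquad\delta_j=2C_*^je^{-L}\le e^{-3L/4}\le\delta .
$$
Truncation at degree $39$ and Lemma 5.3 give $\mathcal P(h_0,\delta_0,e^{CL})$. Since $h_{j+1}^{-1}\log(1/\delta_j)\ge30$, we can apply Lemma 5.4 $J$ times. We obtain $\mathcal P(h_J,\delta_J,\Lambda)$ with
$$
\Lambda\le e^{CL}(C_*e^{3L})^J\le e^{C\ell^2}.
$$
Finally, $(8/9)^{20}\le e^{-2}$, so $h_J\le\delta^2L/40\le\delta$ for small $\delta$. □

## 6. Construction of the bath current

We first remove the initial potential. We then cancel the effect of the recovery variable at regular time intervals.

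**Proof of Theorem 3.2.** *Preparation of the data.* Begin with $I=0$. By (2.3), there is $t_0\in(0,\varepsilon)$ with $\|v(t_0)\|_{H^1}^2\le C/\varepsilon$, and $\int_0^{t_0}\|v\|^2\le C\varepsilon$. Move the origin of time to $t_0$, and call the state there $(v_*,w_*)$. It suffices to construct the current on a further interval of length $T$.

Truncate $v_*$ and $w_*$ at frequency $1/\varepsilon$ and apply Lemma 2.3. We obtain
$$
\phi=\sum_\eta c_\eta\sin(\eta\cdot\xi),\qquad\psi=\sum_\eta d_\eta\sin(\eta\cdot\xi),\qquad\|v_*-\phi\|^2+\|w_*-\psi\|_{H^{-1}}^2\le C\varepsilon. \tag{6.1}
$$
Choose $K=\varepsilon^{-C}\ge1/\varepsilon$ bounding the number of indices and all $|\eta|,|c_\eta|,|d_\eta|$. Put
$$
r=K^{-1},\qquad\Delta=K^{-4},\qquad\delta=K^{-15}.
$$

*The pulses.* The function $\xi_\eta=\eta\cdot\xi/|\eta|$ takes values in $[-1,1]$. It equals $\mathcal BI_\eta$, where $I_\eta\in C_c^\infty(\Omega_c)$ has zero mean and $\|I_\eta\|\le C$. We have $\sin(\eta\cdot\xi)=s_\eta(\xi_\eta)$ with $s_\eta(z)=\sin(|\eta|z)$.

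The function $s_\eta(\cos\vartheta)$ is bounded by an absolute constant for $|\operatorname{Im}\vartheta|\le3r$. Its Fourier coefficients are therefore $O(e^{-3rk})$, and $\|s_\eta\|_{2r}\le CK$. Since $\delta\le r$, Proposition 5.5 gives, for each $|c|\le K$, a $(\delta,CK^2)$-pulse for $cs_\eta$ in $\mathcal W_r$. Its duration is at most $\delta$, and its amplitude is at most $\exp(C\log^2(1/\varepsilon))$. We also note that
$$
\|y\circ\xi_\eta\|_{C^1}\le C\sum_k(1+k^2)|y_k|\le CK^2\|y\|_r. \tag{6.2}
$$

Recall that $\beta(t)=\int_0^te^{-bs}ds$. The pulses are scheduled as follows.

- At time $0$, play in succession the pulses for $-c_\eta s_\eta$.
- At each time $j\Delta\le T$ with $j\ge1$, play in succession the pulses for $\big(\beta(j\Delta)-\beta((j-1)\Delta)\big)d_\eta s_\eta$.

Each group lasts at most $K\delta<\Delta$. During a pulse $u$ with index $\eta$ and trajectory $y$, set $I=uI_\eta$ and $Y=y\circ\xi_\eta$, with time measured from the start of that pulse. At all other times set $I=0$ and $Y=0$. This current is admissible and satisfies the second bound in (3.2).

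*An approximate solution.* Let $Z(t)$ be $\phi-\beta(t)\psi$ plus the sum of the final values of $Y$ over all pulses completed by time $t$. Then $\bar v=Y+Z$ is continuous in time and satisfies
$$
\partial_t\bar v+Y^3+e^{-bt}\psi=\mathcal BI,\qquad\bar v(0)=\phi. \tag{6.3}
$$
There are at most $CK^5$ pulses, so their total duration is at most $CK^{-10}$. By (6.2),
$$
\int_0^T\|Y\|_{C^1}^2dt\le CK^{-6},
$$
and the final errors of all pulses add up to at most $CK^{-6}$ in $C^1$. Moreover,
$$
\sum_\eta(|c_\eta|+|d_\eta|)\,\|\sin(\eta\cdot\xi)\|_{C^1}\le CK^3 .
$$
It follows that $\|Z\|_{C^1}\le CK^3$ at all times. When no pulse is being played, $\|Z\|_{C^1}\le C(K^3\Delta+K^{-6})\le C/K$. Using $|\bar v^3-Y^3|\le C|Z|(Y^2+Z^2)$, we obtain
$$
\int_0^T\|\bar v\|_{C^1}^2dt\le CK^{-2},\qquad\int_0^T\|\bar v^3-Y^3\|_\infty dt\le CK^{-1}. \tag{6.4}
$$

*Comparison with the exact solution.* By (2.1) and (6.3), the difference $\tilde v=v-\bar v$ satisfies
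$$
\partial_t\tilde v+\mathcal A\tilde v+f_0(v)-f_0(\bar v)+a\int_0^te^{-b(t-s)}\tilde v\,ds=-R_1-R_2,
$$
where
$$
R_1=\mathcal A\bar v+e^{-bt}(w_*-\psi),\qquad R_2=f_0(\bar v)-Y^3+a\int_0^te^{-b(t-s)}\bar v\,ds .
$$
Test with $\tilde v$. Because $f_0'$ is bounded below, the large values of $\bar v$ do not enter the Gronwall constant. By (6.1) and (6.4),
$$
\sup_t\|\tilde v\|^2\le C\Big(\|v_*-\phi\|^2+\|R_1\|_{L^2(0,T;H^{-1})}^2+\|R_2\|_{L^1(0,T;L^2)}^2\Big)\le C\varepsilon .
$$
Together with (6.4), this proves the first bound in (3.2).

Finally, choose $\varepsilon$ so that the bound on the energy in (3.2) equals $\alpha^{-1/2}$. Then $\log(1/\varepsilon)=c\sqrt{\log(1/\alpha)}$ and $V(\alpha)\le C\varepsilon+\alpha^{1/2}$, which gives the last assertion. □

## 7. Conclusion

On a rectangle with constant diagonal conductivities, and with part of the observed region away from the electrode, we have determined the worst-case decay of the optimal cost in [3] up to the constant in the exponent. The cost tends to zero faster than any power of $1/\log(1/\alpha)$, but more slowly than any power of $\alpha$.

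The lower bound remains valid under any additional constraint on the current. The upper bound uses brief excursions of the potential far outside the physiological range. It shows that the lower bound cannot be improved within the model, and it is not meant as a stimulation protocol.

We have not identified the best constant in the exponent. Curved domains and variable fiber directions are not covered, since both proofs use the Fourier structure of Section 2. Ionic models with gating variables would also need new arguments, because the proofs rely on the cubic form of the ionic current.
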